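# Spherical Convolutional Neural Networks: Stability Is Equivalent to Small Strain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems for spherical convolutional neural networks (Spherical CNNs) assume that the input is perturbed by a diffeomorphism close to a rotation, and then bound the change of the output. This paper determines all perturbations to which these networks are stable. The perturbation may be any map from signals to signals, with no linearity, continuity or invertibility assumed. We prove that its worst effect on the output norm of a normalized network is comparable, from above and from below, to the least value of $s+\delta$ for which it is a deformation of strain $s$ up to additive noise of relative size $\delta$. The constants depend neither on the bandwidth nor on the width. The upper bound covers directional features, and deformations whose local rotations are far from any single rotation. For linear perturbations the lower bound needs only one ReLU neuron, and a version of it holds at finite resolution. The deformation model is therefore forced by the architecture.

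**Keywords:** Spherical convolutional neural networks, structure perturbations, strain, stability, rigidity

## 1. Introduction

Range scans, panoramic images and climate fields are naturally functions on a sphere. Spherical CNNs process them by alternating rotation equivariant filters with pointwise nonlinearities [2, 3, 4]. Two observations of one object are rarely exact rotations of each other, so equivariance is useful only if it degrades gradually.

Gao, Gama and Ribeiro [1] addressed this point. They model a perturbation as a diffeomorphism, view it as a field of local rotations, and bound the change of the output by its distance from a single rotation. Their constant is exponential in the depth and grows with the width and the resolution of the filters. The approach goes back to Mallat's theorem for $C^2$ deformations [5], which was later extended to $C^{1+\alpha}$ deformations [6] and examined for other frequency decompositions [7]. Related bounds exist for convolutional kernels [8] and on manifolds [9, 10, 11]. Metric distortion is proposed as a measure of deformation in [12].

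All these works postulate the perturbation model. They leave open whether deformations are the only perturbations that the networks tolerate, and which measure of a deformation the networks respond to.

In this paper we answer both questions. The relevant quantity is the *strain*, the largest relative change of a distance. Our contributions are as follows.

(i) *Stability (Section 3).* A deformation of strain $s$ commutes with a network of depth $L$ up to an error $O(Ls)$, uniformly in bandwidth and width [Thm. 1]. The deformation need not be smooth, and the features may be directional.

(ii) *Rigidity (Section 4).* If a linear perturbation changes the output norm of every single-neuron network by at most $\epsilon$, then it is within $O(\epsilon)$ of a deformation of strain $O(\epsilon)$ [Thm. 2]. This leads to our main result, a two-sided estimate for arbitrary perturbations [Thm. 3]. We also give a version for filters of finite resolution [Thm. 4].

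We know of no earlier converse to deformation stability of this kind. Its closest relative is the exact theorem of Arendt, Biegert and ter Elst [13], by which an order isomorphism intertwining two heat semigroups comes from an isometry. Operators that almost preserve norms or disjointness are studied, without geometry, in [14, 15]. For scalar features, Theorem 1 follows quickly from an estimate of Axelsson, Keith and McIntosh [16]. For directional features we combine that estimate with John's discovery that small strain places the local rotations in BMO [17, 18], and with the commutator theorem of [19].

Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

## 2. Spherical Convolutional Neural Networks

### 2.1. Spherical signal

Let $\mathbb S_2\subset\mathbb R^3$ be the unit sphere, $d$ its geodesic distance, $B(u,r)$ the cap of center $u$ and radius $r$, and $|A|$ the area of a set $A$. A *spherical signal* is a real function $x\in L^2=L^2(\mathbb S_2)$, with norm $\|x\|$ taken with respect to area. For a multi-feature signal $\mathbf x=\{x^f\}_{f=1}^F$ we set $\|\mathbf x\|^2=\sum_f\|x^f\|^2$.

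We write $x_\tau=x\circ\tau$ and $x_\pm=\max(\pm x,0)$. A bounded function is identified with the operator of multiplication by it. The letter $C$ denotes absolute constants, and $C_K$ constants depending only on $K$.

### 2.2. Spherical convolution

The spherical convolutions of [1, 2] are functions of the operator $\mathcal L=-\Delta$, whose eigenvalues are $0,2,6,\dots$. We normalize them in frequency, by a third-order form of the integral Lipschitz condition of [21].

**Definition 1 (Admissible filter bank).** Fix $C_h\ge2$. A filter bank $h(\mathcal L)$, with $h:[0,\infty)\to\mathbb R^{G\times F}$, is admissible if, in operator norm,
$$\|h(\lambda)\|\le1\quad(\lambda\ge0),\qquad\|\lambda^jh^{(j)}(\lambda)\|\le C_h\quad(\lambda>0,\ j=1,2,3).$$

The condition is invariant under dilation of $\lambda$, so it does not limit the resolution. It covers constant matrices, smooth wavelet banks with any number of scales, and the heat filters $H_t=e^{-t\mathcal L}$. The kernel $k_t>0$ of $H_t$ satisfies [23, 24]
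$$k_t(u,v)+\sqrt t\,|\nabla_uk_t(u,v)|\le Ct^{-1}e^{-d(u,v)^2/(Ct)}\qquad(0<t\le2),\tag{1}$$
$$\sup_{u,v}\big|4\pi t\,k_t(u,v)-e^{-d(u,v)^2/(4t)}\big|\to0\qquad(t\to0).\tag{2}$$

### 2.3. Spherical convolutional neural network

To allow directional filters, we let a hidden feature be a tensor field $\mathbb S_2\to(\mathbb R^3)^{\otimes k}$ of rank $k\le K$, with the usual action of $\mathrm O(3)$ on its values. As in steerable wavelet constructions [22], directions are produced by the Riesz transform $\mathcal R=\nabla\mathcal L^{-1/2}$, which is set to zero on constants. Applied to each Cartesian component, $\mathcal R$ raises the rank by one, and its adjoint $\mathcal R^*$ lowers it.

**Definition 2 (Spherical CNN).** A Spherical CNN of depth $L$ is a map $\Phi(\mathbf x_0)=\mathbf x_L$ between signals with scalar features, given by
$$\mathbf x_\ell=\sigma_\ell\big[h_\ell(\mathcal L)\,\mathcal A_\ell\,\mathbf x_{\ell-1}\big],\qquad\ell=1,\dots,L,$$
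where:

- $\mathcal A_\ell$ applies one of $I,\mathcal R,\mathcal R^*$ to each feature.
- $h_\ell(\mathcal L)$ applies an admissible bank to the features of each rank, component by component.
- $\sigma_\ell[\mathbf y](u)=\sigma_\ell(u,\mathbf y(u))$, where $\sigma_\ell(u,\cdot)$ is $1$-Lipschitz, $\sigma_\ell(u,0)=0$, and $\sigma_\ell(gu,ga)=g\sigma_\ell(u,a)$ for $g\in\mathrm O(3)$.

The numbers of features are arbitrary. Every layer is nonexpansive and fixes $0$. The case $K=0$ is the architecture of [1], with the normalization of Definition 1.

## 3. Stability of Spherical Convolutional Neural Networks

### 3.1. Strain and local rotations

**Definition 3 (Strain).** A *deformation* is a bijection $\tau$ of $\mathbb S_2$ such that $\tau$ and $\tau^{-1}$ are Lipschitz. Its strain is
$$\operatorname{st}(\tau)=\max\{\operatorname{Lip}\tau,\operatorname{Lip}\tau^{-1}\}-1.$$

The strain vanishes exactly on $\mathrm O(3)$, so no closest rotation has to be selected.

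Extend $\tau$ to $\mathbb R^3$ by $\bar\tau(z)=|z|\tau(z/|z|)$. For almost every $u\in\mathbb S_2$, the matrix $D\bar\tau(u)$ sends $u$ to $\tau(u)$ and acts as $D\tau(u)$ on the tangent plane. Its orthogonal polar factor $R(u)$ is the *local rotation* at $u$. It satisfies
$$R(u)u=\tau(u),\qquad\|D\bar\tau(u)-R(u)\|\le\operatorname{st}(\tau).\tag{3}$$
We write $J_\tau=|\det D\tau|$.

### 3.2. Stability to strain

**Theorem 1 (Stability).** *For every Spherical CNN $\Phi$ of depth $L$, every deformation $\tau$ and every input $\mathbf x$,*
$$\|\Phi(\mathbf x_\tau)-\Phi(\mathbf x)_\tau\|\le C_KC_hL\operatorname{st}(\tau)\|\mathbf x\|.$$

*Proof.* See Appendix A.

The output thus moves with the input. In the hidden layers, each directional feature is also turned by $R(u)$. This field need not be uniformly close to a constant (Section 5).

A final smoothing filter gives a bound modulo isometries, of the form considered in [1].

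**Corollary 1.** *If $\operatorname{st}(\tau)\le1$, there is $g\in\mathrm O(3)$ with $\sup_ud(\tau u,gu)\le C\operatorname{st}(\tau)$. If $H$ is a spherical convolution whose kernel is bounded by $C_0$ and is $C_0$-Lipschitz, then*
$$\|H\Phi(\mathbf x_\tau)-(H\Phi(\mathbf x))_g\|\le C_KC_0C_hL\operatorname{st}(\tau)\|\mathbf x\|.$$

*Proof.* See Appendix B.

## 4. Rigidity of Spherical Convolutional Neural Networks

We now assume stability and deduce the form of the perturbation. We observe only the norm of the output. This is a weak hypothesis, since $|\,\|y\|-\|y'\|\,|$ is at most the rotation distance $\inf_{r\in\mathrm{SO}(3)}\|y-y'_r\|$.

### 4.1. Rigidity of a single neuron

The simplest networks are $x\mapsto(H_tx-b)_+$ with $b\ge0$. They have one layer and one feature.

**Theorem 2 (Rigidity).** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $U:L^2\to L^2$ be a linear map such that*
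$$\Big|\,\|(H_tUx-b)_+\|-\|(H_tx-b)_+\|\,\Big|\le\epsilon\|x\|\tag{4}$$
*for all $x\in L^2$, $b\ge0$ and $t>0$. Then there is a deformation $\tau$ such that*
$$\operatorname{st}(\tau)\le C\epsilon,\qquad\|Ux-x_\tau\|\le C\epsilon\|x\|\quad\text{for all }x\in L^2.$$

*Proof.* See Appendix C.

The hypothesis mentions no map of the sphere. The nonlinearity forces $U$ to send indicator functions close to indicator functions, and the filters then force this correspondence of sets to preserve distances.

### 4.2. Arbitrary perturbations

A *perturbation* is now any map $U:L^2\to L^2$. It acts on a multi-feature signal one feature at a time, as a change of the underlying structure does.

**Definition 4 (Sensitivity and size).** Fix $K\ge0$ and $C_h\ge2$. The sensitivity $\operatorname{sen}(U)$ is the least $\epsilon\in[0,\infty]$ such that
$$\big|\,\|\Phi(U\mathbf x)\|-\|\Phi(\mathbf x)\|\,\big|\le\epsilon L\|\mathbf x\|$$
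for every $L$, every Spherical CNN $\Phi$ of depth $L$ and every $\mathbf x$. The size of $U$ is
$$\operatorname{size}(U)=\inf\big\{\operatorname{st}(\tau)+\delta:\ \|Ux-x_\tau\|\le\delta\|x\|\ \text{ for all }x\in L^2\big\}.$$

**Theorem 3 (Stability is equivalent to small strain).** *For every map $U:L^2\to L^2$,*
$$C^{-1}\operatorname{size}(U)\ \le\ \operatorname{sen}(U)\ \le\ C_KC_h\operatorname{size}(U).$$

*Proof.* See Appendix D.

Theorem 3 has three consequences.

1. Deformations of small strain, combined with small additive noise, are the only perturbations to which this class of networks is uniformly stable.
2. By Corollary 1, the deformation underlying such a perturbation is uniformly close to a single element of $\mathrm O(3)$. Closeness to an isometry is now a conclusion.
3. The lower bound uses only one-layer networks with scalar features. A perturbation that is harmless to those is harmless, up to a factor $C_KC_hL$, to all deeper and directional networks.

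**Remark 1 (Other domains).** The proof of Theorem 2 applies to a linear map $U:L^2(M)\to L^2(M')$ between closed connected Riemannian manifolds of the same dimension $n$, and yields $\tau:M'\to M$. The factor $4\pi t$ in (2) becomes $(4\pi t)^{n/2}$, the area ratio $1/4$ in Step 3 becomes $2^{-n}-o(1)$, and the constants are chosen in terms of $n$. This is a quantitative counterpart of [13].

### 4.3. Finite resolution

If only filters of scale at least $\sqrt{t_0}$ are tested, nothing can be concluded at finer scales. For instance, a shuffle of nearby sample points goes unnoticed. Rigidity returns a fixed number of octaves above that scale.

**Theorem 4 (Rigidity at finite resolution).** *For every $\delta>0$ there is $\epsilon>0$ with the following property. If $0<t_0\le\epsilon$ and a linear map $U$ satisfies (4) for all $x$, $b\ge0$ and $t\ge t_0$, then there is a diffeomorphism $\tau$ such that*
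$$\operatorname{st}(\tau)\le\delta,\qquad\|H_tUx-(H_tx)_\tau\|\le\delta\|x\|\quad\text{for all }x\text{ and all }t\ge t_0/\epsilon.$$

*Proof.* See Appendix E.

The number $\epsilon$ does not depend on $t_0$, but we do not claim a linear rate here. By Theorem 1, the conclusion implies in turn that every network applied to $H_t\mathbf x$ is stable to $U$.

## 5. Examples

In polar and azimuth angles, let $\tau(\theta,\phi)=(\theta,\phi+\alpha(\theta))$. Its differential is a shear of magnitude $\alpha'(\theta)\sin\theta$. With $a=\sup|\alpha'\sin\theta|$, this gives $a/2\le\operatorname{st}(\tau)\le a$.

**Large local rotations can be harmless.** The integral of $1/\sin\theta$ diverges at $0$. Hence for every $\epsilon>0$ there is a smooth $\alpha$ with $a\le\epsilon$ that equals $\pi$ near the north pole and $0$ on the southern hemisphere. The local rotations include both a half-turn and the identity, so $\tau$ is not $C^1$-close to any isometry. Its sensitivity is nevertheless $O(\epsilon)$.

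**Small displacements can be harmful.** Take $\alpha(\theta)=\epsilon\sin(\epsilon^{-1}\cos\theta)$. No point moves by more than $\epsilon$, and both derivatives that define $\|\nabla\tau\|$ in [1] vanish. Since $a=1$, the sensitivity is bounded below by an absolute constant. Indeed, no deformation of small strain approximates $x\mapsto x_\tau$ in operator norm, because two different deformations send some signal to disjointly supported ones.

**Both components of a layer are needed.** An arbitrary orthogonal map inside each eigenspace of $\mathcal L$ preserves $\|h(\mathcal L)\mathbf x\|$ for every filter bank. An arbitrary area-preserving bijection preserves $\|\sigma[\mathbf x]\|$ for every nonlinearity on scalar features.

**Linearity is needed in Theorem 2.** A rotation chosen separately for each signal satisfies (4) with $\epsilon=0$. Theorem 3 detects such maps through inputs with several features.

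## 6. Conclusions

We characterized, up to constants, the perturbations to which normalized Spherical CNNs are stable. They are the deformations of small strain combined with small additive noise, for scalar and directional features alike. The result concerns perturbations that act on all signals, and does not say that two particular signals with similar outputs are deformations of each other. The optimal rate at finite resolution remains open.

## Appendix A. Proof of Theorem 1

We use three published results.

**(F1)** [16, Thm. 7.1] Let $\mathsf g$ be the round metric and $\mathcal D_{\mathsf g}=\mathrm d+\mathrm d^*_{\mathsf g}$ the Hodge–Dirac operator on square-integrable forms. Let $\Sigma=\{z\ne0:|\arg(\pm z)|<\pi/8\}$. There is $c>0$ such that
$$\|f(\mathcal D_{\mathsf g'})-f(\mathcal D_{\mathsf g})\|\le C\|f\|_\infty\|\mathsf g'-\mathsf g\|_\infty$$
for every measurable metric $\mathsf g'$ with $\|\mathsf g'-\mathsf g\|_\infty\le c$, and every $f$ bounded on $\Sigma\cup\{0\}$ and holomorphic on $\Sigma$.

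**(F2)** [18, Thm. 3.1] For a ball $\Omega\subset\mathbb R^3$ and $v\in W^{1,2}(\Omega;\mathbb R^3)$, there is $R_\Omega\in\mathrm{SO}(3)$ with $\int_\Omega|Dv-R_\Omega|^2\le C\int_\Omega\operatorname{dist}(Dv,\mathrm{SO}(3))^2$.

**(F3)** [19, 20] A Calderón–Zygmund operator $E$ on $\mathbb S_2$ satisfies $\|[E,a]\|\le C_E\|a\|_{\rm BMO}$. Here $\|a\|_{\rm BMO}$ is the largest mean oscillation of $a$ on a cap, and $C_E$ depends only on $\|E\|$ and the kernel bounds of $E$.

Let $\psi(\lambda)=e^{-\lambda}-e^{-2\lambda}$ and $Q_j=\psi(2^{-j}\mathcal L)$ for $j\ge0$. We call *elementary* the sums $\sum_{j\le n}\pm Q_j$ and the filters $H_t$ with $0<t\le\infty$, where $H_\infty$ is the mean.

**Lemma 1.** *Let $S$ be a bounded operator on $L^2$ with $\|[E,S]\|\le\delta$ for all elementary $E$. Then $\|[h(\mathcal L),S]\|\le CC_h\delta$ for every admissible bank, where $S$ acts on each feature.*

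*Proof.* Averaging over the signs gives $\sum_j\|[Q_j,S]x\|^2\le\delta^2\|x\|^2$, and likewise for the adjoints $[Q_j,S]^*$. Also $\sum_j\|Q_jx\|^2\le\|x\|^2$.

Take a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{j\ge0}\chi(2^{-j}\lambda)=1$ for $\lambda\ge1$. Define $G_j$ by $G_j(e^{-s})=h(2^js)\chi(s)/\psi(s)^2$, extended by zero. It is supported in $[e^{-2},e^{-1/2}]$ and has $C^3$ norm at most $CC_h$, so $\|\hat G_j(\omega)\|\le CC_h(1+|\omega|)^{-3}$. With $M_j=G_j(H_{2^{-j}})$, we have $\|M_j\|\le C$ and
$$h(\mathcal L)=h(0)H_\infty+\sum_{j\ge0}Q_jM_jQ_j.$$
Since $\|[e^{i\omega H_t},S]\|\le|\omega|\delta$, Fourier inversion gives $\|[M_j,S]\|\le CC_h\delta$. Finally,
$$[Q_jM_jQ_j,S]=[Q_j,S]M_jQ_j+Q_j[M_j,S]Q_j+Q_jM_j[Q_j,S].$$
Pair each term with two signals and sum over $j$ by the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.* Put $s=\operatorname{st}(\tau)$ and $Tx=x_\tau$. Since $\|T\|\le1+s$, the left side in the theorem is at most $2(1+s)\|\mathbf x\|$. We may therefore assume that $s$ is smaller than an absolute constant.

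*Scalar features.* The metric $\mathsf g'=\tau^*\mathsf g$ satisfies $\|\mathsf g'-\mathsf g\|_\infty\le3s$. Pullback of forms by the bi-Lipschitz map $\tau$ commutes with $\mathrm d$ and is unitary from $L^2(\mathsf g)$ to $L^2(\mathsf g')$. Hence $\tau^*f(\mathcal D_{\mathsf g})=f(\mathcal D_{\mathsf g'})\tau^*$, and (F1) gives $\|[f(\mathcal D_{\mathsf g}),\tau^*]\|\le Cs\|f\|_\infty$.

The frequency responses $e(\lambda)$ of the elementary filters are holomorphic and uniformly bounded for $|\arg\lambda|<\pi/4$. Take $f(z)=e(z^2)$, and then $f(z)=\operatorname{sgn}\operatorname{Re}z$, and restrict to functions. Using (3) in the second case, we get
$$\|[E,T]\|\le Cs\quad(E\text{ elementary}),\qquad\|\mathcal RT-R^{\top}T\mathcal R\|\le Cs.\tag{5}$$

*Local rotations.* The map $\bar\tau$ is a bi-Lipschitz homeomorphism of $\mathbb R^3$, so its Jacobian has constant sign almost everywhere. Given a cap $B=B(u,r)$, apply (F2) to $\pm\bar\tau$ on the Euclidean ball of center $u$ and radius $2r$. This ball contains $\{qv:1\le q\le1+r,\ v\in B\}$, and $D\bar\tau$ is constant along rays. With (3) we obtain $R_B\in\mathrm O(3)$ such that $\int_B|R-R_B|^2\le Cs^2|B|$.

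It follows that every entry $a$ of $\mathbf R_k=(R^\top)^{\otimes k}$, $k\le K$, has $\|a\|_{\rm BMO}\le C_Ks$. The elementary filters are Calderón–Zygmund operators with uniform constants, by (1) and the uniform smoothness of $k_t$ for $t\ge2$. The components of $\mathcal R$ are pseudodifferential operators of order zero, so they are Calderón–Zygmund operators as well. By (F3),
$$\|[E,a]\|+\|[\mathcal R,a]\|\le C_Ks.\tag{6}$$

*One layer.* Let $\mathbf T$ act on features of rank $k$ as $\mathbf R_kT$. We compare it with the three parts of a layer.

- Lemma 1, applied to $T$ and to each $a$, gives $\|[h_\ell(\mathcal L),\mathbf T]\|\le C_KC_hs$.
- By (6), $\mathcal R\mathbf R_kT$ is within $C_Ks$ of $(I\otimes\mathbf R_k)\mathcal RT$. By (5), the latter is within $Cs$ of $\mathbf R_{k+1}T\mathcal R$. Thus $\|[\mathcal R,\mathbf T]\|\le C_Ks$. The operator $\sqrt{J_\tau}\,\mathbf T$ is unitary and within $Cs$ of $\mathbf T$, so taking adjoints gives the same bound for $\mathcal R^*$.
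- The nonlinearity commutes with $\mathbf T$ exactly, because (3) gives $\sigma_\ell(u,R(u)^{-1}\mathbf y(\tau u))=R(u)^{-1}\sigma_\ell(\tau u,\mathbf y(\tau u))$.

Each layer therefore commutes with $\mathbf T$ up to $C_KC_hs$ times the norm of its input. The layers are nonexpansive and fix $0$, so these $L$ errors add. ∎

## Appendix B. Proof of Corollary 1

With $s=\operatorname{st}(\tau)$, we have $|\tau u\cdot\tau v-u\cdot v|\le Cs$ for all $u,v$. The matrix $X$ with columns $\tau e_1,\tau e_2,\tau e_3$ then satisfies $\|X^\top X-I\|\le Cs$ and $|X^\top\tau u-u|\le Cs$. Let $g$ be an orthogonal polar factor of $X$. Then $\|X-g\|\le Cs$, which gives the first claim.

If $k$ is the kernel of $H$, then
$$H(y_\tau)(u)-(Hy)_g(u)=\int\big[k(u,\tau^{-1}v)J_{\tau^{-1}}(v)-k(u,g^{-1}v)\big]y(v)\,dv.$$
The bracket is at most $CC_0s$ in absolute value. Apply this to the features of $\Phi(\mathbf x)$, and use Theorem 1 and $\|H\|\le4\pi C_0$. ∎

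## Appendix C. Proof of Theorem 2

For a bounded operator $S$ on $L^2$, put $\operatorname{off}(S)=\sup_Z\|1_ZS1_{Z^c}\|$, where $Z$ ranges over measurable sets. We need a standard averaging lemma (cf. [25]).

**Lemma 2.** *There is $m\in L^\infty$ with $\|S-m\|\le2\operatorname{off}(S)$.*

*Proof.* If $\varsigma=1_Z-1_{Z^c}$, then $\|\varsigma S\varsigma-S\|\le2\operatorname{off}(S)$. Take refining finite partitions that generate the Borel sets. Let $S_n$ be the average of $\varsigma S\varsigma$ over the sign functions $\varsigma$ that are constant on the cells of the $n$-th partition. It commutes with the indicators of those cells. A weak cluster point of $(S_n)$ commutes with all multiplication operators, and hence is one. ∎

*Proof of Theorem 2.* Fix $\gamma=10^{-4}$ and $\Lambda=10^3$. We decrease the absolute constants $\epsilon_0\le1/20$ and $r_0>0$ finitely many times.

**Step 1: indicators go to indicators.** Letting $t\to0$ shows that (4) also holds for $t=0$. Apply (4) with $b=0$ to $x$ and $-x$. Since $\|y\|^2=\|y_+\|^2+\|y_-\|^2$, we get $|\,\|H_tUx\|-\|H_tx\|\,|\le\sqrt2\epsilon\|x\|$. Hence $\|U\|\le5/4$ and
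$$\|U^*H_tU-H_t\|\le3\epsilon\qquad(t\ge0).\tag{7}$$
Applying (4) to $-x$ with $t=b=0$ gives
$$\|(Ux)_-\|\le\epsilon\|x\|\qquad(x\ge0).\tag{8}$$

Real numbers satisfy $|pq|\le pq+2p_-|q|+2|p|q_-$. If $x,y\ge0$ and $xy=0$, then (7) and (8) give $\|Ux\cdot Uy\|_{L^1}\le8\epsilon\|x\|\|y\|$. Splitting into positive and negative parts, we get
$$\|Ux\cdot Uy\|_{L^1}\le16\epsilon\|x\|\|y\|\qquad\text{whenever }xy=0.\tag{9}$$

For a measurable set $B$, put $y=U1_B$, $z=\min(y_+,1)$ and $B'=\{y>1/2\}$. By (8) and by (4) with $b=1$, we have $\|y-z\|\le2\epsilon|B|^{1/2}$. The cases $b=0$ and $b=1/2$ then give
$$\|z\|\le(1+\epsilon)|B|^{1/2},\qquad\|(2z-1)_+\|\ge(1-6\epsilon)|B|^{1/2}.$$
Since $0\le z\le1$, we have pointwise $(z-1_{B'})^2\le z^2-(2z-1)_+^2$. Thus $\|z-1_{B'}\|^2\le14\epsilon|B|$. Together with (7), this shows that for some $\eta=C\sqrt\epsilon$, all sets $A,B$ and all $t\ge0$,
$$\|U1_B-1_{B'}\|\le\eta|B|^{1/2},\qquad\big|\langle H_t1_{A'},1_{B'}\rangle-\langle H_t1_A,1_B\rangle\big|\le\eta\sqrt{|A||B|}.\tag{10}$$
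The case $t=0$ compares $|A'\cap B'|$ with $|A\cap B|$, and in particular $|B'|$ with $|B|$.

**Step 2: small caps go to concentrated sets.** Put $\Gamma_\rho(A,B)=\iint_{A\times B}e^{-d(u,v)^2/\rho^2}$. Let $A,B$ be caps of radius $r$, and fix $\kappa>0$. By (2) and (10) with $t=(\kappa r)^2/4$,
$$|\Gamma_{\kappa r}(A',B')-\Gamma_{\kappa r}(A,B)|\le(\kappa^2\eta+o(1))|B|^2\tag{11}$$
as $r\to0$, uniformly in the centers. Take $A=B=B(u,r)$ and $\kappa=\Lambda$. Since $\Gamma_{\Lambda r}(B,B)\ge(1-4\Lambda^{-2})|B|^2$, for $r\le r_0$ we have
$$|B'|^2-\Gamma_{\Lambda r}(B',B')\le\big(3\eta+4\Lambda^{-2}+\Lambda^2\eta+o(1)\big)|B|^2\le\tfrac14\gamma|B|^2.$$
The left side is at least $\frac12\int_{B'}|B'\setminus B(v,\Lambda r)|\,dv$, and $|B'|\ge|B|/2$. So there is a point $c(u,r)$ with
$$|B'\setminus B(c(u,r),\Lambda r)|\le\gamma|B|.\tag{12}$$

**Step 3: construction of $\tau$.** Suppose that $A=B(v,r')\subset B=B(u,r)$, with $r/2\le r'\le r\le r_0$. Then $|A|\ge|B|/4$, so $|A'\cap B'|\ge(1/4-\eta)|B|>2\gamma|B|$. The two caps provided by (12) must therefore meet, and
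$$d(c(v,r'),c(u,r))\le2\Lambda r.$$
Taking $v=u$ and summing over dyadic radii, we see that $\xi(u)=\lim_{r\to0}c(u,r)$ exists and lies within $4\Lambda r$ of $c(u,r)$. Hence
$$|B(u,r)'\setminus B(\xi u,5\Lambda r)|\le\gamma|B(u,r)|.\tag{13}$$
Taking $r'=r/2=d(u,v)$ gives $d(\xi u,\xi v)\le16\Lambda\,d(u,v)$ for nearby points, so $\xi$ is Lipschitz.

Conversely, suppose that $d(\xi u,\xi v)\le r\le r_0$, and let $A=B(u,r)$ and $B=B(v,r)$. By (13), each of $A'$ and $B'$ has area at least $|B|/2$ inside $B(\xi u,6\Lambda r)$. Thus $\Gamma_{12\Lambda r}(A',B')\ge|B|^2/(4e)$. By (11), $\Gamma_{12\Lambda r}(A,B)>e^{-4}|B|^2$. Some point of $A$ is therefore within $24\Lambda r$ of some point of $B$, and $d(u,v)\le26\Lambda r$.

So $\xi$ is injective and has a Lipschitz inverse on its image. By invariance of domain it is onto. We define $\tau=\xi^{-1}$.

**Step 4: a rough operator estimate.** The operator $Px=\sqrt{J_\tau}\,x_\tau$ is unitary, commutes with taking positive parts, and satisfies $P1_ZP^*=1_{\xi(Z)}$. Put $V=P^*U$. Then $\|V^*V-I\|\le3\epsilon$, and $V$ satisfies (8).

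Fix $Z$ and let $S=V^*1_ZV=U^*1_{\xi(Z)}U$. By (9), $\operatorname{off}(S)\le16\epsilon$. Lemma 2 gives $m\in L^\infty$ with $\|S-m\|\le32\epsilon$.

Almost every $u\in Z^c$ is a Lebesgue point of $m$ such that $\xi(Z)$ has density zero at $\xi u$. For such $u$ and $B=B(u,r)$ with $r\to0$, (10) and (13) give
$$\langle S1_B,1_B\rangle=\|1_{\xi(Z)}U1_B\|^2\le\big(\sqrt{\gamma+o(1)}+\eta\big)^2|B|.$$
Therefore $|m|\le(\sqrt\gamma+\eta)^2+32\epsilon$ almost everywhere on $Z^c$, and
$$\|1_ZV1_{Z^c}\|^2=\|1_{Z^c}S1_{Z^c}\|\le(\sqrt\gamma+\eta)^2+64\epsilon\le2\gamma.$$
Thus $\beta:=\operatorname{off}(V)\le\sqrt{2\gamma}$.

**Step 5: the linear operator estimate.** By Lemma 2, $\|V-w\|\le2\beta$ for some $w\in L^\infty$. Since $|\,\|Vx\|-\|x\|\,|\le2\epsilon\|x\|$, we have $\big||w|-1\big|\le2\beta+2\epsilon$. By (8), $w\ge-2\beta-\epsilon$. Hence $w>0$, and $N=V-I$ satisfies
$$\|N\|\le4\beta+2\epsilon\le\tfrac1{16}.\tag{14}$$

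Let $x,y\ge0$ be unit vectors with $xy=0$. By (8), both $\langle Nx,y\rangle$ and $\langle Ny,x\rangle$ are at least $-\epsilon$. Their sum is at most $3\epsilon+\|N\|^2$, because $N+N^*=V^*V-I-N^*N$. Hence $|\langle Nx,y\rangle|\le4\epsilon+\|N\|^2$.

Splitting into positive and negative parts gives $\beta\le8\epsilon+2\|N\|^2$. By (14), $\|N\|\le34\epsilon+8\|N\|^2\le34\epsilon+\frac12\|N\|$. We conclude that
$$\|U-P\|=\|N\|\le68\epsilon.\tag{15}$$

**Step 6: the strain.** By (7) and (15), $\|P^*H_tP-H_t\|\le C\epsilon$ for all $t$. Almost every $u$ is a point where $\tau$ has an invertible differential $D$ and where $\sqrt{J_\tau}$ has Lebesgue value $|\det D|^{1/2}$. Fix such a point. For real $\varphi\in C_c(\mathbb R^2)$, put
$$x_r(v)=r^{-1}\varphi\big(r^{-1}\exp_{\tau u}^{-1}v\big).$$
As $r\to0$, the functions $z\mapsto r\,(Px_r)(\exp_urz)$ have supports in a fixed disc and converge in $L^2(\mathbb R^2)$ to $|\det D|^{1/2}\varphi(Dz)$.

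Take $t=r^2$ and pass to the limit in $\langle H_tPx_r,Px_r\rangle-\langle H_tx_r,x_r\rangle$, using (2). With the unitary Fourier transform, the result is
$$\Big|\int\big(e^{-|D^\top\omega|^2}-e^{-|\omega|^2}\big)|\hat\varphi(\omega)|^2\,d\omega\Big|\le C\epsilon\|\varphi\|^2.$$
The multiplier is even and continuous, so it is bounded by $C\epsilon$ everywhere. Taking $|\omega|=1$ shows that the singular values of $D$ are $1+O(\epsilon)$.

The Lipschitz maps $\tau$ and $\tau^{-1}$ thus have differentials of norm at most $1+C\epsilon$ almost everywhere, so $\operatorname{st}(\tau)\le C\epsilon$. Then $\|Px-x_\tau\|\le C\epsilon\|x\|$, and (15) completes the proof. ∎

## Appendix D. Proof of Theorem 3

We first show that stability forces approximate linearity. The separation argument is of the kind used in Maurey's factorization theorems [26].

**Lemma 3.** *If $\epsilon=\operatorname{sen}(U)<\infty$, there is a linear map $U_0$ with $\|Ux-U_0x\|\le\epsilon\|x\|$ for all $x$.*

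*Proof.* Fix signals $x_1,\dots,x_n$. For linear maps $W:\operatorname{span}(x_i)\to\operatorname{span}(Ux_i)$, define the convex functions
$$f_i(W)=\|Ux_i-Wx_i\|^2-\epsilon^2\|x_i\|^2.$$

Given positive integers $p_i$, let $\mathbf x$ list each $x_i$ exactly $p_i$ times. Let $\mathbf A$ be the orthogonal projection onto the space $\{a:\sum_fa_fx^f=0\}$ of linear relations among these features. Multiplication by $\mathbf A$ is a one-layer network and $\mathbf A\mathbf x=0$, so $\|\mathbf AU\mathbf x\|\le\epsilon\|\mathbf x\|$.

The features of $\mathbf y=(I-\mathbf A)U\mathbf x$ satisfy every linear relation satisfied by those of $\mathbf x$. Hence $x^f\mapsto y^f$ defines a linear map $W$, and $\sum_ip_if_i(W)\le0$.

The set $\mathcal C=\{z\in\mathbb R^n:\text{ for some }W,\ z_i\ge f_i(W)\text{ for all }i\}$ is convex. It is closed, because $\max_if_i$ is coercive. If $0\notin\mathcal C$, there is $p\in[0,\infty)^n$ with $\inf_{\mathcal C}p\cdot z>0$. The coordinates are bounded below on $\mathcal C$, so we may increase $p$ slightly to a positive rational vector and then scale it to an integer vector. This contradicts the previous paragraph. So some $W$ has $f_i(W)\le0$ for all $i$.

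Finally, consider the product over $x\in L^2$ of the closed balls of center $Ux$ and radius $\epsilon\|x\|$, each with its weak topology. It is compact. Each identity $U_0(ax+by)=aU_0x+bU_0y$ defines a closed subset, and we have shown that finitely many of these subsets always intersect. Hence all of them do. ∎

*Proof of Theorem 3.* Let $\epsilon=\operatorname{sen}(U)$. If $2\epsilon\le\epsilon_0$, the map $U_0$ of Lemma 3 satisfies (4) with $2\epsilon$, and Theorem 2 gives $\operatorname{size}(U)\le C\epsilon$. Otherwise, the identity network gives $\|Ux\|\le(1+\epsilon)\|x\|$. The choice $\tau=\mathrm{id}$ then gives $\operatorname{size}(U)\le2+\epsilon\le(1+4/\epsilon_0)\epsilon$.

For the upper bound, suppose that $\|Ux-x_\tau\|\le\delta\|x\|$ for all $x$, and put $s=\operatorname{st}(\tau)$. Networks are nonexpansive, and $|\,\|\mathbf y_\tau\|-\|\mathbf y\|\,|\le s\|\mathbf y\|$. Theorem 1 therefore gives
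$$\big|\,\|\Phi(U\mathbf x)\|-\|\Phi(\mathbf x)\|\,\big|\le(\delta+C_KC_hLs+s)\|\mathbf x\|.$$
Taking the infimum over $\tau$ and $\delta$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

Here $o(\cdot)$ refers to $\epsilon\to0$, uniformly in $U$, $t_0$, $t$ and all indices. Put $q=\sqrt{t_0/\epsilon}\le1$, $r=\epsilon^{1/4}q$ and $S=H_{t_0}U$.

As in (7), $\|S^*H_sS-H_{s+2t_0}\|\le3\epsilon$ for $s\ge0$. Expanding $(H_sS-SH_s)^*(H_sS-SH_s)$ into four terms gives
$$\|H_sS-SH_s\|^2\le12\epsilon.\tag{16}$$

**Step 1: cells.** Let $\{u_i\}$ be a maximal $r$-separated set and $A_i$ its Voronoi cells. They are convex and lie between the caps of center $u_i$ and radii $r/2$ and $r$. A *step function* is a function constant on each cell. Since $\sqrt{t_0}=o(r)$, (1) shows that a step function $x$ with values $x_i$ satisfies
$$\|x-H_{t_0}x\|^2\le\langle(I-H_{t_0})x,x\rangle\le2\sum_ix_i^2\iint_{A_i\times A_i^c}k_{t_0}=o(1)\|x\|^2.$$
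So on step functions, $S$ satisfies (4) for all $t\ge0$, with $o(1)$ in place of $\epsilon$. Step 1 of Appendix C applies on this space. It gives (9) and (10) for $S$, for step functions and unions of cells, with constants $o(1)$. Let $\eta=o(1)$ be the constant in (10).

Put $\kappa=\min(\eta^{-1/4},\epsilon^{-1/8})$ and $\rho=\kappa r$. Then $r=o(\rho)$, $\rho=o(q)$ and $\kappa^2\eta=o(1)$. Let $\mu_i$ be the uniform probability density on $A_i'$. By (2) and (10),
$$\iint e^{-d(u,v)^2/\rho^2}\mu_i(u)\mu_j(v)\,du\,dv=e^{-d(u_i,u_j)^2/\rho^2}+o(1).$$
The case $i=j$ shows that all but $o(1)$ of the mass of $\mu_i$ lies within $o(\rho)$ of a point $v_i$. The general case then gives
$$d(v_i,v_j)=d(u_i,u_j)+o(\rho)\qquad\text{whenever }d(u_i,u_j)\le10\rho.\tag{17}$$

**Step 2: gluing local rotations.** Take a maximal $\rho$-separated set $\{w_k\}$, and a smooth partition of unity $\chi_k$ supported in $B(w_k,2\rho)$ with $|\nabla\chi_k|\le C/\rho$.

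After rescaling by $\rho$, the points $u_i\in B(w_k,5\rho)$ become dense in a Euclidean disc. A distance-preserving map of a disc into the plane is the restriction of a Euclidean isometry. By (17) and compactness, there are $g_k\in\mathrm O(3)$ with $|g_ku_i-v_i|=o(\rho)$ for these points.

If $u$ lies in the supports of $\chi_k$ and $\chi_l$, then $g_k-g_l$ is $o(\rho)$ on $B(u,2\rho)$. Being linear, it has norm $o(1)$ on the tangent plane at $u$. Hence $u\mapsto\sum_l\chi_l(u)g_lu$ has value $g_ku+o(\rho)$ and differential $g_k+o(1)$ on the support of $\chi_k$.

Let $\xi$ be the radial projection of this map to $\mathbb S_2$. It is a local diffeomorphism, hence a covering, hence a diffeomorphism. It satisfies $\operatorname{st}(\xi)=o(1)$ and $d(\xi u_i,v_i)=o(\rho)$. Put $\tau=\xi^{-1}$.

**Step 3: local energies.** Let $e_i=|A_i|^{-1/2}1_{A_i}$, and let $x=\sum_ic_ie_i$ with $\|x\|\le1$. If $Z$ is a union of cells and $\varsigma=1_Z-1_{Z^c}$, then $(Sx)^2-(S(\varsigma x))^2=4S(1_Zx)S(1_{Z^c}x)$. Apply (9) and average over $\varsigma$ to get
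$$\Big\|(Sx)^2-\sum_ic_i^2(Se_i)^2\Big\|_{L^1}=o(1).$$
Also $(x_\tau)^2=\sum_ic_i^2(e_i\circ\tau)^2$. By (10) and Steps 1 and 2, both $(Se_i)^2$ and $(e_i\circ\tau)^2$ have mass $1+o(1)$, all but $o(1)$ of which lies within $o(\rho)$ of $v_i$. The gradient bound in (1) then gives
$$\big\|H_{\rho^2}\big[(Sx)^2-(x_\tau)^2\big]\big\|_{L^1}=o(1).\tag{18}$$

**Step 4: conclusion.** Let $z\ge0$, $\|z\|=1$ and $t\ge q^2$. Put $y=H_{t-t_0}z$ and $f=H_tUz=H_{t-t_0}Sz$. The gradients of $y$, $y_\tau$ and $f$ have norm at most $C/q$.

By the Poincaré inequality, $y$ is within $Cr/q=o(1)$ of its projection on the step functions. By (16), $\|f-Sy\|=o(1)$. So (18) gives $\|H_{\rho^2}[f^2-y_\tau^2]\|_{L^1}=o(1)$.

For any $w$ with square-integrable gradient, the Cauchy–Schwarz inequality gives
$$\|H_{\rho^2}(w^2)-w^2\|_{L^1}\le2\|w\|\,\big(2\langle(I-H_{\rho^2})w,w\rangle\big)^{1/2}\le3\rho\|w\|\|\nabla w\|.$$
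Since $\rho=o(q)$, it follows that $\|f^2-y_\tau^2\|_{L^1}=o(1)$.

Now $y_\tau\ge0$, so $\|\,|f|-y_\tau\|^2\le\|f^2-y_\tau^2\|_{L^1}$. Moreover $\|f_-\|\le\epsilon$ by (4), and $\|H_{t-t_0}-H_t\|=o(1)$. Hence $\|H_tUz-(H_tz)_\tau\|=o(1)$. Splitting a general signal into positive and negative parts completes the proof. ∎

## References

[1] Z. Gao, F. Gama, A. Ribeiro, Spherical convolutional neural networks: stability to perturbations in SO(3), arXiv:2010.05865.

[2] C. Esteves, C. Allen-Blanchette, A. Makadia, K. Daniilidis, Learning SO(3) equivariant representations with spherical CNNs, ECCV, 2018.

[3] T. S. Cohen, M. Geiger, J. Köhler, M. Welling, Spherical CNNs, ICLR, 2018.

[4] M. Defferrard, M. Milani, F. Gusset, N. Perraudin, DeepSphere: a graph-based spherical CNN, ICLR, 2020.

[5] S. Mallat, Group invariant scattering, Comm. Pure Appl. Math. 65 (2012).

[6] F. Nicola, S. I. Trapasso, Stability of the scattering transform for deformations with minimal regularity, arXiv:2205.11142.

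[7] M. Getter, S. I. Trapasso, The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds, arXiv:2607.21578.

[8] A. Bietti, J. Mairal, Group invariance, stability to deformations, and complexity of deep convolutional representations, J. Mach. Learn. Res. 20 (2019).

[9] M. Perlmutter, F. Gao, G. Wolf, M. Hirn, Geometric wavelet scattering networks on compact Riemannian manifolds, arXiv:1905.10448.

[10] Z. Wang, L. Ruiz, A. Ribeiro, Stability to deformations of manifold filters and manifold neural networks, arXiv:2106.03725.

[11] H. Huang, A. Stump, Stability of parallel transport convolution under Riemannian metric perturbations, arXiv:2611.23543.

[12] M. M. Bronstein, J. Bruna, T. Cohen, P. Veličković, Geometric deep learning: grids, groups, graphs, geodesics, and gauges, arXiv:2104.13478.

[13] W. Arendt, M. Biegert, A. F. M. ter Elst, Diffusion determines the manifold, J. Reine Angew. Math. 667 (2012).

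[14] D. E. Alspach, Small into isomorphisms on $L_p$ spaces, Illinois J. Math. 27 (1983).

[15] T. Oikhberg, P. Tradacete, Almost disjointness preservers, Canad. J. Math. 69 (2017).

[16] A. Axelsson, S. Keith, A. McIntosh, Quadratic estimates and functional calculi of perturbed Dirac operators, Invent. Math. 163 (2006).

[17] F. John, Rotation and strain, Comm. Pure Appl. Math. 14 (1961).

[18] G. Friesecke, R. D. James, S. Müller, A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity, Comm. Pure Appl. Math. 55 (2002).

[19] R. R. Coifman, R. Rochberg, G. Weiss, Factorization theorems for Hardy spaces in several variables, Ann. of Math. 103 (1976).

[20] M. Bramanti, M. C. Cerutti, Commutators of singular integrals on homogeneous spaces, Boll. Un. Mat. Ital. B (7) 10 (1996).

[21] F. Gama, J. Bruna, A. Ribeiro, Stability properties of graph neural networks, IEEE Trans. Signal Process. 68 (2020).

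[22] M. Unser, D. Van De Ville, Wavelet steerability and the higher-order Riesz transform, IEEE Trans. Image Process. 19 (2010).

[23] I. Chavel, Eigenvalues in Riemannian Geometry, Academic Press, 1984.

[24] P. Li, S.-T. Yau, On the parabolic kernel of the Schrödinger operator, Acta Math. 156 (1986).

[25] B. E. Johnson, S. K. Parrott, Operators commuting with a von Neumann algebra modulo the set of compact operators, J. Funct. Anal. 11 (1972).

[26] B. Maurey, Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$, Astérisque 11 (1974).
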